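# A one-quarter threshold for nested model averaging with averaging covariance matrix

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- One leverage index governs model averaging with averaging covariance matrix, under regularity conditions that allow unbounded heteroscedasticity.
- For nested models, the loss ratio tends to one below index 1/4 and to infinity above it.
- The optimality results cover every stationary point of the cubic criterion.
- For arbitrary models and limiting index $\lambda<1/4$, the worst-case loss ratio of the global minimizer is $1/(1-4\lambda)$.

*JEL classification:* C2, C13

*Keywords:* Asymptotic optimality; Heteroscedasticity; Leverage; Many regressors; Model averaging

**ABSTRACT**

Zhao, Zhang and Gao (2016) choose least squares averaging weights under heteroscedasticity by a cubic criterion. They prove that its global minimizer is asymptotically optimal when model dimensions are $O(\sqrt n)$. We show that the method is governed by an index $\lambda_n$ that never exceeds the largest leverage of the pooled design. We assume independent errors with bounded kurtosis, a growth condition on the oracle risk, and vanishing leverage for averages whose risk is comparable to the oracle risk. For nested models, every stationary point of the criterion is asymptotically optimal if $\limsup\lambda_n<1/4$, whereas the loss ratio of the global minimizer diverges if $\liminf\lambda_n>1/4$. For arbitrary models, every stationary point is asymptotically optimal if $\lambda_n\to0$, which contains the original theorem. If $\lambda_n\to\lambda<1/4$, the worst-case limiting loss ratio of the global minimizer is exactly $1/(1-4\lambda)$.

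## 1. Introduction

A weight choice is asymptotically optimal if its squared loss is asymptotically that of the best convex combination of the candidate estimators. For Mallows model averaging, this property is due to Hansen (2007) and Wan et al. (2010). Under heteroscedasticity, it was proved for jackknife weights by Hansen and Racine (2012) and Zhang et al. (2013), and for a robust $C_p$ criterion by Liu and Okui (2013). Zhao et al. (2016) estimate the error covariance from the residuals of the average itself. They call the method model averaging with averaging covariance matrix (MAACM), and prove its optimality for models of dimension $O(\sqrt n)$.

Later work relaxed the relation between the number of models $S_n$ and the oracle risk $\xi_n$. Zhang (2021) and Peng (2025) allow $S_n^2=o(\xi_n)$ under fourth moments. Peng (2026) obtains minimax oracle inequalities for i.i.d. sub-Gaussian errors with known variance; these allow $S_n=o(\xi_n)$ and also cover very large collections. For nested models and i.i.d. sub-Gaussian errors, Peng et al. (2025) need only that $\xi_n$ dominate a power of $\log n$, and they allow dimensions of order $n$. The last three papers assume homoscedasticity. The optimality results known to us for averaging under unknown heteroscedasticity require the leverages of all candidates to vanish.

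This article determines how far the optimality of MAACM extends, without changing the method. Under Conditions (D.1) and (D.2) below, we strengthen the theorem of Zhao et al. (2016) in three ways.

First, for nested models we prove a dichotomy at the value $1/4$ of a leverage index. Both halves hold for each sequence of designs, means and variances satisfying the conditions. In particular, optimality can hold with a number of regressors proportional to $n$. For non-nested models we find the exact worst-case loss ratio below the threshold.

Second, the criterion need not be convex, so a numerical solver may miss its global minimum. We prove optimality simultaneously for all approximate stationary points. Guarantees of this type were given for penalized M-estimation by Loh and Wainwright (2015).

Third, the variances need not be bounded away from zero or infinity. With bounded variances and kurtosis, the growth condition on $\xi_n$ is met if $S_n=o(\xi_n)$. For nested models with bounded mean square signal, $\log n=o(\xi_n)$ is enough.

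When each model has constant leverages, MAACM is an averaging version of the criterion of Shibata (1981), whose tendency to undersmooth is known from Rice (1984). The threshold locates the point at which this tendency destroys optimality under general leverages and variances.

Section 2 states the main results, and Section 3 shows by examples that they are sharp. The Appendix gives the proofs.

## 2. Model averaging estimation and the range of its asymptotic optimality

Let
$$y_i=\mu_i+\epsilon_i,\qquad i=1,\ldots,n,$$
where the errors are independent with mean zero and variances $\sigma_i^2>0$. Write $\boldsymbol\Omega=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_n^2)$, and let $\sigma_{\max}^2$ and $\sigma_{\min}^2$ be the extreme variances. The mean $\boldsymbol\mu$ and the regressors are nonrandom; random designs are covered by conditioning. Everything may depend on $n$, and limits are taken as $n\to\infty$.

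Candidate $s\in\{1,\ldots,S_n\}$ has least squares projection $\mathbf P_s$ of rank $p_s\ge1$, and $\widetilde p=\max_sp_s$. The candidates are *nested* if their column spaces increase with $s$. Let $\mathcal W$ be the unit simplex in $\mathbb R^{S_n}$, with vertices $\mathbf w_s^o$. Put
$$\mathbf P(\mathbf w)=\sum_sw_s\mathbf P_s,\qquad \widehat{\boldsymbol\mu}(\mathbf w)=\mathbf P(\mathbf w)\mathbf y.$$
Let $q_i(\mathbf w)$ be the $i$th diagonal entry of $\mathbf P(\mathbf w)$, and let $\mathbf Q(\mathbf w)=\operatorname{diag}\{q_1(\mathbf w),\ldots,q_n(\mathbf w)\}$. The loss, the risk, the oracle risk and the largest candidate risk are
$$L_n(\mathbf w)=\|\widehat{\boldsymbol\mu}(\mathbf w)-\boldsymbol\mu\|^2,\quad R_n(\mathbf w)=EL_n(\mathbf w),\quad \xi_n=\min_{\mathcal W}R_n,\quad \bar R_n=\max_sR_n(\mathbf w_s^o).$$

MAACM replaces $\sigma_i^2$ in the Mallows criterion by the squared residual of the average. This gives
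$$\widehat C_n(\mathbf w)=\sum_{i=1}^n\{1+2q_i(\mathbf w)\}\{y_i-\widehat\mu_i(\mathbf w)\}^2. \tag{1}$$
Let $\widehat{\mathbf w}$ be any global minimizer of (1) over $\mathcal W$. For a tolerance $0\le\tau_n=o(\xi_n)$, define the set of approximate stationary points
$$\widehat{\mathcal W}=\{\mathbf w\in\mathcal W:\ \nabla\widehat C_n(\mathbf w)^{\mathrm T}(\mathbf w-\mathbf v)\le\tau_n\text{ for all }\mathbf v\in\mathcal W\}.$$
It contains every local minimizer, and membership can be checked at the vertices $\mathbf v=\mathbf w_s^o$. We measure performance by the loss ratio
$$\ell_n(\mathbf w)=L_n(\mathbf w)\big/\inf_{\mathbf v\in\mathcal W}L_n(\mathbf v).$$

Theorem 1 of Zhao et al. (2016) states that $\ell_n(\widehat{\mathbf w})\to1$ in probability under three conditions:

- **(C.1)** For some integer $G\ge1$, $\max_iE\epsilon_i^{4G}=O(1)$ and $S_n\xi_n^{-2G}\sum_sR_n(\mathbf w_s^o)^G\to0$. Also, $\sigma_{\min}^2$ is bounded away from zero.
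- **(C.2)** For a constant $c$, $q_i(\mathbf w_s^o)\le cp_s/n$ for all $i$ and $s$.
- **(C.3)** $\widetilde p^{\,2}=O(n)$.

We use the following conditions instead.

**Condition (D.1).** *For a constant $\kappa$ and a fixed integer $G\ge1$, $E\epsilon_i^{4G}\le\kappa\sigma_i^{4G}$ for all $i$. In addition, one of the following holds:*

*(a) $\sigma_{\max}^2S_n/\xi_n\to0$;*

*(b) the candidates are nested and $\sigma_{\max}^2\log(2\bar R_n/\xi_n)/\xi_n\to0$;*

*(c) $\sigma_{\max}^{2G}S_n\xi_n^{-2G}\sum_sR_n(\mathbf w_s^o)^G\to0$.*

**Condition (D.2).** $\theta_n\equiv\max\{q_i(\mathbf w):1\le i\le n,\ \mathbf w\in\mathcal W,\ R_n(\mathbf w)\le4\xi_n\}\to0$.

Parts (a) and (b) of Condition (D.1) need only $G=1$, and part (c) follows from (C.1). Condition (D.2) restricts only the averages with small risk. Individual candidates may have large leverages.

Our index is
$$\lambda_n=\max_{\mathbf w\in\mathcal W}\frac{N_n(\mathbf w)}{R_n(\mathbf w)},\qquad N_n(\mathbf w)=\sum_{i=1}^n\sigma_i^2q_i(\mathbf w)^2. \tag{2}$$
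It is the largest share of the risk that comes from the effect of each error on its own fitted value. It matters because
$$E\widehat C_n(\mathbf w)=\operatorname{trace}(\boldsymbol\Omega)+R_n(\mathbf w)-4N_n(\mathbf w)+2\sum_iq_i(\mathbf w)E\{\widehat\mu_i(\mathbf w)-\mu_i\}^2.$$

**Theorem 1.** *Let the candidates be arbitrary. Under Conditions (D.1) and (D.2), if $\limsup\lambda_n\le\lambda<1/4$, then*
$$\ell_n(\widehat{\mathbf w})\le\frac1{1-4\lambda}+o_p(1),\qquad \sup_{\mathbf w\in\widehat{\mathcal W}}\ell_n(\mathbf w)\le\frac1{(1-4\lambda)^2}+o_p(1). \tag{3}$$
*In particular, if $\lambda_n\to0$, then $\sup_{\mathbf w\in\widehat{\mathcal W}}\ell_n(\mathbf w)\to1$ in probability.*

When $\lambda_n$ does not vanish, the term $-4N_n$ is not negligible relative to the risk. For nested models it nevertheless costs nothing asymptotically below the threshold.

**Theorem 2.** *Let the candidates be nested, and let Conditions (D.1) and (D.2) hold.*

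*(i) If $\limsup\lambda_n<1/4$, then $\sup_{\mathbf w\in\widehat{\mathcal W}}\ell_n(\mathbf w)\to1$ in probability.*

*(ii) If $\liminf\lambda_n>1/4$, then $\ell_n(\widehat{\mathbf w})\to\infty$ in probability.*

To apply the theorems, let $\mathbf H$ be the projection onto the span of all regressors used by the candidates. Its largest leverage and its variance-weighted mean leverage are
$$h_n=\max_iH_{ii},\qquad \bar h_n=\sum_i\sigma_i^2H_{ii}\Big/\sum_i\sigma_i^2.$$

**Proposition 1.** *(i) For any candidates, $\theta_n\le h_n$ and $\lambda_n\le h_n$.*

*(ii) For nested candidates, $\lambda_n\ge\bar h_n-\xi_n/\operatorname{trace}(\boldsymbol\Omega)$.*

*(iii) Under (C.2),*
$$\lambda_n\le\frac{c^2\sigma_{\max}^2\widetilde p^{\,2}}{n\xi_n},\qquad \theta_n\le c\min\left\{\frac{\widetilde p}{n},\ \Big(\frac{4\xi_n}{n\sigma_{\min}^2}\Big)^{1/2}\right\}.$$

Condition (C.1) implies (D.1) and $\xi_n\to\infty$. By part (iii), Theorem 1 therefore contains the theorem of Zhao et al. (2016). It also shows that (C.3) can be weakened to $\widetilde p=o(n)$ and $\widetilde p^{\,2}/n=o(\xi_n)$. By part (i), (C.2) and (C.3) can alternatively both be replaced by $h_n\to0$.

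**Corollary 1.** *Let the candidates be nested and satisfy (C.2). Suppose that the fourth moments are bounded, the variances are bounded away from zero, $\|\boldsymbol\mu\|^2=O(n)$, $\xi_n/\log n\to\infty$ and $\xi_n/n\to0$. Then the conclusion of Theorem 2(i) holds if $\limsup h_n<1/4$, and that of Theorem 2(ii) holds if $\liminf\bar h_n>1/4$.*

The quantity $h_n$ can be computed from the design. If the leverages of the largest model are uniformly $\widetilde p/n+o(1)$, the threshold in Corollary 1 is $\widetilde p/n=1/4$, whatever the pattern of variances.

## 3. Examples and sharpness

Consider first the simulation design of Zhao et al. (2016). It has independent normal regressors, coefficients proportional to $1/j$, $S_n\asymp n^{1/3}$ nested models and $\sigma_i^2=x_{i2}^2$. These variances violate (C.1). However, $\sigma_{\max}^2=O_p(\log n)$ and $h_n=o_p(1)$. Moreover, $\xi_n$ is at least the squared bias of the largest model, which has order $n^{2/3}$ in probability. Theorem 1 thus covers this design.

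The next result shows what cannot be improved. All its examples have standard normal errors and satisfy (C.1) and (C.2).

**Theorem 3.** *(i) Let $0<\lambda<1/4<\gamma<1/2$. There are non-nested candidates satisfying (D.2), with $\widetilde p=o(n)$, $\widetilde p^{\,2}/n\asymp\xi_n$ and $\lambda_n\to\lambda$, for which $\ell_n(\widehat{\mathbf w})\to(1-\lambda/\gamma)^{-1}$ in probability.*

*(ii) Let $k<p$ be odd integers with $k/\sqrt n\to\infty$, $k/n\to0$ and $(4p-n)/(3\sqrt{nk})\to t\in\mathbb R$. There are two nested candidates of ranks $k$ and $p$ satisfying (D.2), with $\lambda_n\to1/4$, for which*
$$\ell_n(\widehat{\mathbf w})\to1+\big(t+\sqrt{1+t^2}\big)^2\quad\text{in probability}.$$

*(iii) There are two nested candidates with $\limsup\lambda_n<1/4$ for which (D.2) fails and $\Pr\{\ell_n(\widehat{\mathbf w})>1+\delta\}\to1$ for some $\delta>0$.*

Letting $\gamma\downarrow1/4$ in part (i) shows that the first constant in (3) is exact. We do not claim this for the second constant. Part (i) also shows that nesting cannot be dropped from Theorem 2(i), and that $\widetilde p^{\,2}/n=o(\xi_n)$ cannot be relaxed to $O(\xi_n)$ for arbitrary candidates. By part (ii), every limit in $(1,\infty)$ occurs at the threshold. By part (iii), Condition (D.2) cannot be dropped.

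## Appendix. Proofs

### A.1. Preliminaries

We omit the subscript $n$ where convenient. All statements are invariant to rescaling, so we take $\sigma_{\max}=1$. The letter $C$ denotes constants that do not depend on $n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

Extend $\mathbf P$ and $\mathbf Q$ linearly to all $\mathbf v\in\mathbb R^S$, and put
$$\mathbf b(\mathbf v)=\sum_sv_s(\mathbf P_s\boldsymbol\mu-\boldsymbol\mu),\quad \mathbf e(\mathbf v)=\mathbf P(\mathbf v)\boldsymbol\epsilon+\mathbf b(\mathbf v),\quad U(\mathbf v)=\boldsymbol\epsilon^{\mathrm T}\{\mathbf e(\mathbf v)-\mathbf Q(\mathbf v)\boldsymbol\epsilon\}.$$
Define the positive semidefinite bilinear forms
$$R(\mathbf v,\mathbf z)=E\,\mathbf e(\mathbf v)^{\mathrm T}\mathbf e(\mathbf z),\qquad N(\mathbf v,\mathbf z)=\sum_i\sigma_i^2q_i(\mathbf v)q_i(\mathbf z).$$
Write $R(\mathbf v)=R(\mathbf v,\mathbf v)$ and $N(\mathbf v)=N(\mathbf v,\mathbf v)$, which agrees with Section 2 on $\mathcal W$. Since $q_i(\mathbf v)^2\le\{\mathbf P(\mathbf v)^2\}_{ii}$, we have $N(\mathbf v)\le R(\mathbf v)$ for all $\mathbf v$.

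For nested candidates, $V_s=\operatorname{trace}(\mathbf P_s\boldsymbol\Omega)$ is nondecreasing, $D_s=\|\mathbf P_s\boldsymbol\mu-\boldsymbol\mu\|^2$ is nonincreasing, and
$$R(\mathbf v,\mathbf z)=\sum_{s,t}v_sz_t(V_{s\wedge t}+D_{s\vee t}). \tag{A.1}$$

For $g\in\{1,G\}$ and nonrandom $\mathbf A$ and $\mathbf a$, Theorem 2 of Whittle (1960) gives
$$E\big|\boldsymbol\epsilon^{\mathrm T}\mathbf A\boldsymbol\epsilon-E\boldsymbol\epsilon^{\mathrm T}\mathbf A\boldsymbol\epsilon+\mathbf a^{\mathrm T}\boldsymbol\epsilon\big|^{2g}\le C\big(\|\boldsymbol\Omega^{1/2}\mathbf A\boldsymbol\Omega^{1/2}\|_F^2+\|\mathbf a\|^2\big)^g. \tag{A.2}$$
As $EU(\mathbf v)=0$, it follows that $EU(\mathbf v)^{2g}\le CR(\mathbf v)^g$.

Finally, let $Y$ be a random linear function on $\mathbb R^S$ with $EY(\mathbf v)^2\le CR(\mathbf v)$. It vanishes almost surely on the null space of $R$. Expanding in an $R$-orthonormal basis of a complement and using the Cauchy–Schwarz inequality, we get
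$$E\sup_{R(\mathbf v)\le1}Y(\mathbf v)^2\le CS. \tag{A.3}$$

### A.2. A uniform approximation

As in Li (1987), we control random terms relative to the risk. In case (a) below, the idea of bounding a quadratic supremum in terms of itself after decoupling comes from Krahmer et al. (2014). The geometric blocks in case (b) are in the spirit of Cavalier and Tsybakov (2001) and Peng et al. (2025).

**Lemma 1.** *Fix real numbers $a_1,a_2,a_3$. Put $\mathbf B(\mathbf w)=a_1\mathbf P(\mathbf w)+a_2\mathbf Q(\mathbf w)$, $\mathbf u(\mathbf w)=\mathbf B(\mathbf w)\boldsymbol\epsilon+a_3\mathbf b(\mathbf w)$ and $Z(\mathbf w)=\|\mathbf u(\mathbf w)\|^2-E\|\mathbf u(\mathbf w)\|^2$. Under Condition (D.1),*
$$\sup_{\mathbf w\in\mathcal W}\frac{|U(\mathbf w)|+|Z(\mathbf w)|}{R(\mathbf w)}=o_p(1).$$

**Proof.** The matrix $\mathbf B(\mathbf v)$ is symmetric, $\|\mathbf B(\mathbf v)\boldsymbol\Omega^{1/2}\|_F^2\le CR(\mathbf v)$ for all $\mathbf v$, and $\|\mathbf B(\mathbf w)\|\le C$ on $\mathcal W$. A subscript $s$ on $\mathbf B$, $\mathbf b$ or $U$ denotes evaluation at $\mathbf w_s^o$.

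**Case (a).** By (A.3), $\sup_{\mathcal W}|U|/R=O_p\{(S/\xi)^{1/2}\}$. Let $\mathbf B^i(\mathbf v)$ be the $i$th column of $\mathbf B(\mathbf v)$. Then $Z=Z_1+Z_2+Z_3$, where
$$Z_1=\sum_i(\epsilon_i^2-\sigma_i^2)\|\mathbf B^i(\mathbf w)\|^2,\quad Z_2=\sum_{i\ne j}\{\mathbf B(\mathbf w)^2\}_{ij}\epsilon_i\epsilon_j,\quad Z_3=2a_3\mathbf b(\mathbf w)^{\mathrm T}\mathbf B(\mathbf w)\boldsymbol\epsilon.$$

Let $\mathcal V=\{\mathbf w/R(\mathbf w)^{1/2}:\mathbf w\in\mathcal W\}\cup\{\mathbf 0\}$. On $\mathcal V$ we have $\|\mathbf B^i(\mathbf v)\|\le C\xi^{-1/2}$, and so
$$\big|\|\mathbf B^i(\mathbf v)\|^2-\|\mathbf B^i(\mathbf z)\|^2\big|\le C\xi^{-1/2}\|\mathbf B^i(\mathbf v-\mathbf z)\|.$$
The Sudakov–Fernique inequality says that, of two centered Gaussian processes, the one with smaller mean square increments has the smaller expected supremum (Vershynin, 2018, Theorem 7.2.11). Take standard normal variables $g_i$ and standard normal $n$-vectors $\boldsymbol\zeta_i$, independent of each other and of $\boldsymbol\epsilon$. Gaussian symmetrization, followed by this inequality conditionally on $\boldsymbol\epsilon$, gives
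$$E\sup_{\mathcal W}\frac{|Z_1|}{R}\le CE\sup_{\mathcal V}\sum_ig_i\epsilon_i^2\|\mathbf B^i(\mathbf v)\|^2\le \frac{C}{\xi^{1/2}}E\sup_{\mathcal V}\sum_i\epsilon_i^2\boldsymbol\zeta_i^{\mathrm T}\mathbf B^i(\mathbf v)\le C\Big(\frac S\xi\Big)^{1/2}. \tag{A.4}$$
The last step uses (A.3), since $\sum_iE\epsilon_i^4\|\mathbf B^i(\mathbf v)\|^2\le CR(\mathbf v)$.

For $I\subseteq\{1,\ldots,n\}$, let $\boldsymbol\epsilon_I$ be $\boldsymbol\epsilon$ with the coordinates outside $I$ set to zero. Let $\boldsymbol\Pi$ be a nonrandom orthogonal projection of rank at most $S$. Each $\|\boldsymbol\Pi\mathbf B_s\boldsymbol\epsilon_I\|^2$ has mean at most $CS$ and, by (A.2), variance at most $CS$. By convexity,
$$E\sup_{\mathcal W}\|\boldsymbol\Pi\mathbf B(\mathbf w)\boldsymbol\epsilon_I\|^2=E\max_s\|\boldsymbol\Pi\mathbf B_s\boldsymbol\epsilon_I\|^2\le CS+(S\cdot CS)^{1/2}\le CS. \tag{A.5}$$
Taking $\boldsymbol\Pi$ to project onto the span of the $\mathbf b_s$ yields $E\sup_{\mathcal W}|Z_3|/R\le C(S/\xi)^{1/2}$.

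Now let $I$ be a uniformly random subset, independent of $\boldsymbol\epsilon$. For any matrix $\mathbf A$,
$$\sum_{i\ne j}A_{ij}\epsilon_i\epsilon_j=4E_I\big(\boldsymbol\epsilon_I^{\mathrm T}\mathbf A\boldsymbol\epsilon_{I^c}\big). \tag{A.6}$$
Condition on $I$ and $\boldsymbol\epsilon_I$, and let $\boldsymbol\Pi$ project onto the span of the $S$ vectors $\mathbf B_s\boldsymbol\epsilon_I$. Then
$$|\boldsymbol\epsilon_I^{\mathrm T}\mathbf B(\mathbf w)^2\boldsymbol\epsilon_{I^c}|\le\|\mathbf B(\mathbf w)\boldsymbol\epsilon_I\|\,\|\boldsymbol\Pi\mathbf B(\mathbf w)\boldsymbol\epsilon_{I^c}\|,$$
and (A.5) applies to the second factor. For the first, put $\Lambda=E\sup_{\mathcal W}\|\mathbf B(\mathbf w)\boldsymbol\epsilon\|^2/R(\mathbf w)$, which is finite. Since $\boldsymbol\epsilon_I=E(\boldsymbol\epsilon\mid I,\boldsymbol\epsilon_I)$, Jensen's inequality gives $E\sup_{\mathcal W}\|\mathbf B(\mathbf w)\boldsymbol\epsilon_I\|^2/R(\mathbf w)\le\Lambda$. Hence
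$$E\sup_{\mathcal W}|Z_2|/R\le C(S\Lambda/\xi)^{1/2}.$$
Together with (A.4), this gives $\Lambda\le C+C(S/\xi)^{1/2}(1+\Lambda^{1/2})$. Thus $\Lambda=O(1)$, and case (a) follows.

**Case (b), the term $U$.** Put $K=\log(2\bar R/\xi)$, so that $\log2\le K=o(\xi)$. For nonrandom vectors $\mathbf x_i$, direct expansion gives $E\|\sum_i\epsilon_i\mathbf x_i\|^4\le C(\sum_i\sigma_i^2\|\mathbf x_i\|^2)^2$. Apply this once to the linear part of $U$. For its quadratic part, which has zero diagonal, use (A.6) and Jensen's inequality, and then apply the bound to $\boldsymbol\epsilon_I$ and $\boldsymbol\epsilon_{I^c}$ in turn. We obtain $EU(\mathbf v)^4\le CR(\mathbf v)^2$. By (A.1), the nondecreasing sequence $\phi_s=V_s-D_s$ therefore satisfies
$$E(U_t-U_s)^4\le C(\phi_t-\phi_s)^2,\qquad s<t.$$
By Theorem 1 of Móricz (1976), such a bound implies $E\max_{s\le r\le t}(U_r-U_s)^4\le C(\phi_t-\phi_s)^2$.

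Let $x_s=\max(V_s,D_s)\in[\xi/2,\bar R]$. For $x\ge\min_sx_s$, the set $\{s:x_s\le x\}$ is an interval of indices. On it, $\phi_s$ varies by at most $2x$ and $EU_s^2\le Cx$. Hence
$$E\max_{s:\,x_s\le x}U_s^2\le Cx. \tag{A.7}$$

Group the indices by the value of $\lfloor\log_2x_s\rfloor$ and by whether $V_s\ge D_s$. There are at most $CK$ groups. For a group $\mathcal G$, put $x_{\mathcal G}=\min_{s\in\mathcal G}x_s$ and $w_{\mathcal G}=\sum_{s\in\mathcal G}w_s$. If $s,t\in\mathcal G$, then $V_{s\wedge t}+D_{s\vee t}\ge x_{\mathcal G}$. So $R(\mathbf w)\ge\sum_{\mathcal G}w_{\mathcal G}^2x_{\mathcal G}$, and the Cauchy–Schwarz inequality gives
$$U(\mathbf w)^2\le R(\mathbf w)\sum_{\mathcal G}\max_{s\in\mathcal G}U_s^2/x_{\mathcal G}.$$
By (A.7), the sum has expectation at most $CK$. Thus $\sup_{\mathcal W}|U|/R=O_p\{(K/\xi)^{1/2}\}=o_p(1)$.

**Case (b), the term $Z$.** Fix $\delta\in(0,1)$. The constants $C$ below do not depend on $\delta$. Split the indices into maximal intervals on which both
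$$\lfloor\log_{1+\delta}(1+V_s/\xi)\rfloor\quad\text{and}\quad\lfloor\log_{1+\delta}(1+D_s/\xi)\rfloor$$
are constant. By monotonicity there are at most $CK/\delta$ intervals. Let $s^-$ and $s^+$ be the first and last index of the interval containing $s$. Obtain $\mathbf w^\pm$ from $\mathbf w$ by moving each weight $w_s$ to $s^\pm$. The endpoints form a family of $o(\xi)$ candidates whose oracle risk is at least $\xi$, so case (a) applies to that family.

The matrices $\mathbf 0\preceq\mathbf P(\mathbf w^-)\preceq\mathbf P(\mathbf w)\preceq\mathbf P(\mathbf w^+)\preceq\mathbf I$ commute. For numbers $0\le x_-\le x\le x_+\le1$,
$$(x-x_-)^2\le(x_+-x_-)^2\le\min\{x_+^2-x_-^2,\ (1-x_-)^2-(1-x_+)^2\}. \tag{A.8}$$
Put $\Gamma(\mathbf w)=\|\mathbf P(\mathbf w)\boldsymbol\epsilon\|^2-\|\mathbf b(\mathbf w)\|^2+\|\mathbf Q(\mathbf w)\boldsymbol\epsilon\|^2$. Applying (A.8) in a common eigenbasis, and also to the diagonal entries, gives
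$$\|\mathbf u(\mathbf w)-\mathbf u(\mathbf w^-)\|^2\le C\{\Gamma(\mathbf w^+)-\Gamma(\mathbf w^-)\}. \tag{A.9}$$
The expression in braces has expectation $\Delta+N(\mathbf w^+)-N(\mathbf w^-)$, where
$$\Delta=\sum_{s,t}w_sw_t\{V_{(s\wedge t)^+}-V_{(s\wedge t)^-}+D_{(s\vee t)^-}-D_{(s\vee t)^+}\}\le\delta\{2\xi+R(\mathbf w)\}\le3\delta R(\mathbf w).$$
By (A.1), $R(\mathbf w^\pm)\le R(\mathbf w)+\Delta$. By (A.8), $R(\mathbf w^+-\mathbf w^-)\le\Delta$. Since $N\le R$,
$$N(\mathbf w^+)-N(\mathbf w^-)=N(\mathbf w^+-\mathbf w^-,\mathbf w^++\mathbf w^-)\le C\delta^{1/2}R(\mathbf w).$$

Thus the left side of (A.9) has expectation at most $C\delta^{1/2}R(\mathbf w)$. By case (a), it is itself at most $\{C\delta^{1/2}+o_p(1)\}R(\mathbf w)$, uniformly in $\mathbf w$. Case (a) also gives $|Z(\mathbf w^-)|\le o_p(1)R(\mathbf w)$ uniformly, and we have $E\|\mathbf u(\mathbf w^-)\|^2\le CR(\mathbf w)$. Expanding $\|\mathbf u(\mathbf w)\|^2$ and its expectation around $\mathbf u(\mathbf w^-)$ now yields
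$$\sup_{\mathcal W}|Z|/R\le C\delta^{1/4}+o_p(1).$$
As $\delta$ is arbitrary, case (b) follows.

**Case (c).** We have $U(\mathbf w)=\sum_sw_sU_s$ and $Z(\mathbf w)=\sum_{s,t}w_sw_tZ_{st}$, where
$$Z_{st}=\boldsymbol\epsilon^{\mathrm T}\mathbf B_s\mathbf B_t\boldsymbol\epsilon-E\boldsymbol\epsilon^{\mathrm T}\mathbf B_s\mathbf B_t\boldsymbol\epsilon+2a_3\boldsymbol\epsilon^{\mathrm T}\mathbf B_s\mathbf b_t.$$
By (A.2), $EZ_{st}^{2G}\le CR(\mathbf w_t^o)^G$. As in Wan et al. (2010), a union bound gives, for every $\delta>0$,
$$\Pr\Big(\max_s|U_s|+\max_{s,t}|Z_{st}|>\delta\xi\Big)\le C(\delta\xi)^{-2G}S\sum_tR(\mathbf w_t^o)^G\to0.\qquad\square$$

### A.3. Proof of Theorem 1

Expanding (1) gives $\widehat C(\mathbf w)=\|\boldsymbol\epsilon\|^2+F(\mathbf w)+T(\mathbf w)$, where
$$F(\mathbf w)=\|\mathbf e(\mathbf w)-2\mathbf Q(\mathbf w)\boldsymbol\epsilon\|^2-4\|\mathbf Q(\mathbf w)\boldsymbol\epsilon\|^2-2U(\mathbf w),\qquad T(\mathbf w)=2\sum_iq_i(\mathbf w)e_i(\mathbf w)^2.$$
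The matrix $\mathbf P-2\mathbf Q$ differs from $\mathbf P$ only in the signs of its diagonal entries. So the first term of $F$ has expectation $R$, and $EF=R-4N$. By Lemma 1, there is $\eta=o_p(1)$ such that
$$|L-R|+|F-(R-4N)|\le\eta R\quad\text{on }\mathcal W. \tag{A.10}$$
Consequently $\ell_n(\mathbf w)=\{1+o_p(1)\}R(\mathbf w)/\xi$ uniformly on $\mathcal W$. Here and in the later proofs it therefore suffices to study $R(\mathbf w)/\xi$.

Let $\mathbf w^*$ minimize $R$ on $\mathcal W$. For $\mathbf w\in\mathcal W$, write $\mathbf w(t)=(1-t)\mathbf w^*+t\mathbf w$. At $t=\{\xi/R(\mathbf w)\}^{1/2}$, the triangle inequality gives $R\{\mathbf w(t)\}\le4\xi$. Hence $tq_i(\mathbf w)\le q_i\{\mathbf w(t)\}\le\theta_n$. Since $R(\mathbf w)\ge\xi$, it follows that
$$\|\mathbf Q(\mathbf w)\|\le\theta_nR(\mathbf w)/\xi,\qquad 0\le T(\mathbf w)\le2\theta_n(1+\eta)R(\mathbf w)^2/\xi. \tag{A.11}$$
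For the global minimizer,
$$(1-4\lambda_n-\eta)R(\widehat{\mathbf w})\le F(\widehat{\mathbf w})\le F(\mathbf w^*)+T(\mathbf w^*)\le\{1+o_p(1)\}\xi.$$
This proves the first bound in (3).

Now take $\mathbf w\in\widehat{\mathcal W}$. The derivative of $\widehat C\{\mathbf w(t)\}$ at $t=1$ is at most $\tau_n$. We bound its three parts from below.

First, $N(\mathbf w,\mathbf w^*)\ge0$. So the derivative of $R-4N$ is at least $2R(\mathbf w)-2R(\mathbf w,\mathbf w^*)-8N(\mathbf w)$.

Second, $f(t)=(F-R+4N)\{\mathbf w(t)\}$ is quadratic, so $f'(1)=3f(1)-4f(1/2)+f(0)$. By convexity, $R\{\mathbf w(t)\}\le R(\mathbf w)$ on $[0,1]$. Thus $|f'(1)|\le8\eta R(\mathbf w)$.

Third, let a star denote evaluation at $\mathbf w^*$. Using $6x^2-4xz\ge-2z^2/3$ and (A.11), the derivative of $T$ is
$$\sum_i(6q_ie_i^2-4q_ie_ie_i^*-2q_i^*e_i^2)\ge-\tfrac23\|\mathbf Q(\mathbf w)\|L(\mathbf w^*)-2\theta_nL(\mathbf w)\ge-3\theta_n(1+\eta)R(\mathbf w).$$

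Since $\tau_n=o(\xi)$, we conclude that
$$2R(\mathbf w)-2R(\mathbf w,\mathbf w^*)-8N(\mathbf w)\le o_p(1)R(\mathbf w)\quad\text{uniformly on }\widehat{\mathcal W}. \tag{A.12}$$
Inserting $N(\mathbf w)\le\lambda_nR(\mathbf w)$ and $R(\mathbf w,\mathbf w^*)\le\{R(\mathbf w)\xi\}^{1/2}$ proves the second bound in (3). $\square$

Note that (A.10)–(A.12) use only Conditions (D.1) and (D.2).

### A.4. Proof of Theorem 2

Put $M=\theta_n^{-1/2}\to\infty$, and take $n$ large enough that $M\ge4$. Call model $s$ *large* if $V_s>M\xi$. Split $\mathbf w\in\mathcal W$ as $\mathbf w'+\mathbf w''$, where $\mathbf w''$ keeps the weights of the large models. Let $m$ be the sum of those weights. All $o(1)$ terms below are uniform in $\mathbf w$.

By (A.1), $m^2M\xi\le R(\mathbf w)$, and so $m\xi\le M^{-1/2}R(\mathbf w)$. The coefficients in (A.1) are nonnegative, which gives $R(\mathbf w)\ge R(\mathbf w')+R(\mathbf w'')$. By homogeneity, $R(\mathbf w')\ge(1-m)^2\xi$. Therefore
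$$R(\mathbf w'')\le R(\mathbf w)-\xi+o(1)R(\mathbf w). \tag{A.13}$$

By (A.11), $N(\mathbf w')\le\|\mathbf Q(\mathbf w)\|\sum_sw_s'V_s\le R(\mathbf w)/M$. Also $N(\mathbf w'')\le R(\mathbf w)$. The Cauchy–Schwarz inequality then gives
$$N(\mathbf w)=N(\mathbf w'')+o(1)R(\mathbf w). \tag{A.14}$$

Next, optimality of $\mathbf w^*$ implies $R(\mathbf w_t^o,\mathbf w^*)\ge\xi$ for every $t$. The $\mathbf w^*$-average of these numbers is $\xi$, so equality holds whenever $w_t^*>0$. For the largest such $t$, (A.1) gives $\sum_rw_r^*V_r+D_t=\xi$. Hence $\sum_rw_r^*V_r\le\xi$.

Moreover, $\mathbf w^*$ puts mass at least $1-M^{-1/2}\ge1/2$ on models that are not large. These precede every large model $s$, so $\xi\ge D_s/4$. It follows that $R(\mathbf w_s^o,\mathbf w^*)\le\sum_rw_r^*V_r+D_s\le5\xi$ for every large $s$. Thus
$$R(\mathbf w'',\mathbf w^*)\le5m\xi=o(1)R(\mathbf w). \tag{A.15}$$

**Part (i).** We have $2R(\mathbf w',\mathbf w^*)\le R(\mathbf w')+\xi\le R(\mathbf w)-R(\mathbf w'')+\xi$. With (A.15), this gives
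$$2R(\mathbf w)-2R(\mathbf w,\mathbf w^*)\ge R(\mathbf w)-\xi+R(\mathbf w'')-o(1)R(\mathbf w).$$
By homogeneity, $N(\mathbf w'')\le\lambda_nR(\mathbf w'')$. Hence (A.12)–(A.14) imply, uniformly on $\widehat{\mathcal W}$,
$$\begin{aligned}R(\mathbf w)-\xi&\le(8\lambda_n-1)R(\mathbf w'')+o_p(1)R(\mathbf w)\\&\le\max(8\lambda_n-1,0)\{R(\mathbf w)-\xi\}+o_p(1)R(\mathbf w).\end{aligned}$$
Since $\limsup\lambda_n<1/4$, the coefficient $\max(8\lambda_n-1,0)$ has upper limit less than one. Thus $1-\xi/R(\mathbf w)=o_p(1)$ uniformly on $\widehat{\mathcal W}$.

**Part (ii).** Choose $\delta>0$ such that $\lambda_n\ge1/4+2\delta$ eventually, and let $\mathbf w$ attain the maximum in (2). By (A.14), for large $n$,
$$N(\mathbf w'')\ge(1/4+\delta)R(\mathbf w)\ge(1/4+\delta)R(\mathbf w'').$$
In particular, $m>0$. The vector $\bar{\mathbf w}=\mathbf w''/m$ lies in $\mathcal W$ and satisfies $R(\bar{\mathbf w})\ge M\xi$ and $4N(\bar{\mathbf w})\ge(1+4\delta)R(\bar{\mathbf w})$.

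Fix $a>0$ and put $t=a\{\xi/R(\bar{\mathbf w})\}^{1/2}$, which is eventually at most one. Let $\mathbf z=(1-t)\mathbf w^*+t\bar{\mathbf w}$. Then $R(\mathbf z)\le(1+a)^2\xi$. Because leverages are nonnegative, $4N(\mathbf z)\ge4t^2N(\bar{\mathbf w})\ge(1+4\delta)a^2\xi$. From $N\le R$, (A.10) and (A.11),
$$-(3+\eta)R(\widehat{\mathbf w})\le(F+T)(\widehat{\mathbf w})\le(F+T)(\mathbf z)\le\{1+2a-4\delta a^2+o_p(1)\}\xi.$$
As $a$ is arbitrary, $R(\widehat{\mathbf w})/\xi\to\infty$ in probability. $\square$

### A.5. Proofs of Proposition 1 and Corollary 1

(i) Since $\mathbf P(\mathbf w)\preceq\mathbf H$, we have $\theta_n\le h_n$. Since $\mathbf P(\mathbf w)=\mathbf H\mathbf P(\mathbf w)$, the Cauchy–Schwarz inequality gives $q_i(\mathbf w)^2\le H_{ii}\{\mathbf P(\mathbf w)^2\}_{ii}$. Multiplying by $\sigma_i^2$ and summing yields $N(\mathbf w)\le h_nR(\mathbf w)$.

(ii) Here $\mathbf H=\mathbf P_S$, and $D_S\le\xi$ by (A.1). The Cauchy–Schwarz inequality gives $N(\mathbf w_S^o)\ge V_S^2/\operatorname{trace}(\boldsymbol\Omega)$. Hence
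$$\lambda_n\ge\frac{V_S^2}{(V_S+\xi)\operatorname{trace}(\boldsymbol\Omega)}\ge\frac{V_S-\xi}{\operatorname{trace}(\boldsymbol\Omega)}=\bar h_n-\frac{\xi}{\operatorname{trace}(\boldsymbol\Omega)}.$$

(iii) Under (C.2), $q_i(\mathbf w)\le cn^{-1}\operatorname{trace}\mathbf P(\mathbf w)$. The trace is at most $\widetilde p$. It is also at most $\{n\operatorname{trace}\mathbf P(\mathbf w)^2\}^{1/2}\le\{nR(\mathbf w)/\sigma_{\min}^2\}^{1/2}$. Both bounds follow.

In Corollary 1, $\bar R=O(n)$, so (D.1)(b) holds. Part (iii) gives (D.2), and parts (i) and (ii) give $\bar h_n-o(1)\le\lambda_n\le h_n$. Theorem 2 now applies. $\square$

### A.6. Proof of Theorem 3

Take $\boldsymbol\mu=\mathbf 0$. Each model consists of the constant and some of the pairs $\{\cos(2\pi ji/n),\sin(2\pi ji/n)\}$, $1\le j<n/2$. These regressors are orthogonal, and every leverage of model $s$ equals $p_s/n$. So (C.2) holds with $c=1$.

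**Part (i).** Put $a=\lambda/(\gamma-\lambda)$ and $J=\lfloor n^{1/6}\rfloor$. Choose an even $k\sim\gamma n/J$ and an odd $k_0\sim k/(aJ)$. Model $0$ has rank $k_0$. Models $1,\ldots,J$ add to it mutually disjoint blocks of $k$ regressors. With $x=1-w_0$, uniformly in $\mathbf w$,
$$R(\mathbf w)=k_0+k\sum_{s\ge1}w_s^2\ge k_0\{1+ax^2+o(1)\},\qquad N(\mathbf w)=\frac{(k_0+kx)^2}{n}=k_0\{\gamma ax^2+o(1)\}.$$
The inequality is an equality when $w_1=\cdots=w_J$. Thus $\xi=k_0\asymp n^{2/3}$, $\widetilde p\asymp n^{5/6}$ and $\lambda_n\to\gamma a/(1+a)=\lambda$. Also $S\xi^{-2}\sum_sR(\mathbf w_s^o)=O(n^{-1/6})$ and $\theta_n\le\widetilde p/n$, so (C.1) and (D.2) hold.

By Theorem 1, $R(\widehat{\mathbf w})=O_p(\xi)$. Compare $\widehat{\mathbf w}$ with $(0,1/J,\ldots,1/J)$. By (A.10) and (A.11),
$$1-(4\gamma-1)a\widehat x^2+o(1)\le\frac{R(\widehat{\mathbf w})-4N(\widehat{\mathbf w})}{k_0}\le1-(4\gamma-1)a+o_p(1).$$
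Hence $\widehat x\to1$, and then $R(\widehat{\mathbf w})/\xi\to1+a=(1-\lambda/\gamma)^{-1}$, both in probability.

**Part (ii).** Let $x$ be the weight of the larger model and $d=p-k$. Then $R=k+dx^2$ and $\xi=k$. Condition (C.1) holds because $n/k^2\to0$. Proposition 1 gives (D.2) and $\lambda_n\to1/4$. The criterion is
$$\widehat C(x)=\{1+2(k+dx)/n\}\{(1-x)^2X_1+X_2\},$$
where $X_1\sim\chi_d^2$ and $X_2\sim\chi_{n-p}^2$. Both are within $O_p(\sqrt n)$ of their means. Therefore, uniformly on $[0,1]$,
$$\frac n{2d}\widehat C'(x)=3dx^2+(n-4p+6k)x-3k+O_p(\sqrt n). \tag{A.16}$$
With $z=x(d/k)^{1/2}$, the right side is $3k\{z^2-2t_nz-1+o_p(1)\}$, where $t_n\to t$. The quadratic is negative from $z=0$ up to its positive root, and positive beyond it. So $\widehat z\to t+\sqrt{1+t^2}$ in probability. The claim follows from $R/\xi=1+z^2$.

**Part (iii).** Use two nested models with $k\sim n/10$ and $p\sim n/5$. Then (C.1) holds, $\limsup\lambda_n\le1/5$ and $\liminf\theta_n\ge1/10$. Formula (A.16) remains valid, and its right side is $n\{0.3x^2+0.8x-0.3+o_p(1)\}$. With probability tending to one, this is negative on $[0,1/4]$. On that event $\widehat x\ge1/4$, so $R(\widehat{\mathbf w})/\xi\ge17/16+o(1)$. $\square$
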